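# Exact Learning Exponents for ℓ¹-Regularization with Nonsymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Zhou obtained learning rates for least squares regression with an ℓ¹ penalty over the span of a nonsymmetric kernel at the sample points. We determine the best possible exponent under their hypotheses, for all values of the five parameters involved. It is the minimum of three numbers. One comes from the noise and depends on the smoother variable of the kernel. The other two come from regions missed by the sample, and each depends on one variable only. Projecting the output onto the range of the labels removes exactly one of these two. The lower bounds hold for a fixed kernel and distribution, simultaneously for all regularization parameters.

## 1. Introduction

Let $(X,d)$ be a compact metric space and $\rho$ a probability measure on $X\times[-M,M]$ with marginal $\rho_X$. Least squares regression seeks to recover $f_\rho(x)=\mathbb E(y\mid x)$ from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. Accuracy is measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

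Let $K:X\times X\to\mathbb R$ be continuous, not necessarily symmetric, and write $K_t=K(\cdot,t)$. On $\mathcal F_{\mathbf z}=\operatorname{span}\{K_{x_i}\}_{i=1}^m$ put
$$\Omega_{\mathbf z}(f)=\min\Big\{\sum_i|c_i|:\ f=\sum_ic_iK_{x_i}\Big\}.$$
The algorithm under study is
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal F_{\mathbf z}}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\Omega_{\mathbf z}(f)\Big\}.\tag{1.1}$$
All our statements apply to every minimizer. We also consider the projected output $\pi(f_{\mathbf z,\lambda})$, where $\pi(f)=\max\{-M,\min\{f,M\}\}$.

The hypotheses are those of Xiao and Zhou [14]. Replacing $d$ by $\min\{d,1\}$ changes only constants, so we take $\operatorname{diam}X\le1$.

**Definition 1.** The space $X$ has *covering exponent* $\eta>0$ if, for each $0<r\le1$, it can be covered by at most $C_\eta r^{-\eta}$ open balls of radius $r$.

**Definition 2.** For $0<\tau<\infty$, *condition $L_\tau$* means that $\rho_X(B(x,r))\ge C_\tau r^\tau$ for all $x\in X$ and $0<r\le 1$, with $C_\tau>0$. We also allow $\tau=\infty$, which imposes no condition, and then set $1/\tau=0$.

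Condition $L_\tau$ with $\tau<\infty$ implies that $X$ has covering exponent $\tau$. So nothing is lost by assuming $\eta\le\tau$.

**Definition 3.** The kernel is *Lipschitz of order* $(\alpha,\beta)\in(0,1]^2$ if, for some $\kappa>0$, we have $|K|\le\kappa$ and
$$|K(x,t)-K(x,t')|\le\kappa\, d(t,t')^\alpha,\qquad |K(x,t)-K(x',t)|\le\kappa\, d(x,x')^\beta .$$

Let $L_Kh=\int_XK_t\,h(t)\,d\rho_X(t)$ and $|L_K|^s=(L_KL_K^T)^{s/2}$. The regularity assumption is
$$f_\rho=|L_K|^sg\qquad\text{for some }s>0\text{ and }g\in L^2_{\rho_X}.\tag{1.2}$$

Using the hypothesis error introduced in [13], Xiao and Zhou proved a rate for $\tau<\infty$ and $s\le2$. For $\alpha=\beta=1$ and $s=2$ its exponent is at most $\frac1{3(1+\eta)}$. Song and Zhang [8] obtained the exponent $\frac{s}{(1+2s)(1+\eta/\alpha)}$ for $s\le1$, for positive definite kernels obeying a linear representer theorem. Empirical covering numbers and local polynomial reproduction gave faster rates for smooth kernels [6, 11], and Guo and Shi [3] treated nonsmooth kernels by a stepping stone technique. The strongest published analysis known to us is that of Shi, Huang, Feng and Suykens [7]. It rests on the empirical covering exponent $2n/(n+2\gamma)$ for $C^\gamma$ kernels on domains in $\mathbb R^n$. To our knowledge, the best exponent under the hypotheses of [14] has not been determined.

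Put $\bar s=\min\{s,1\}$, $\gamma=\max\{\alpha,\beta\}$, and
$$\Theta_0=\frac{\bar s(\eta+2\gamma)}{\eta+\bar s(\eta+2\gamma)},\qquad \Theta_\alpha=\bar s\Big(1+\frac{2\alpha}\tau\Big),\qquad\Theta_\beta=\bar s\Big(1+\frac{2\beta}\tau\Big).$$
The exact exponents for $f_{\mathbf z,\lambda}$ and $\pi(f_{\mathbf z,\lambda})$ are, respectively,
$$\Theta^*=\min\{\Theta_0,\Theta_\alpha,\Theta_\beta\},\qquad\Theta^\pi=\min\{\Theta_0,\Theta_\alpha\}.$$

**Theorem 1.** *Assume that $X$ has covering exponent $\eta$, that $L_\tau$ holds with $0<\tau\le\infty$, that $K$ is Lipschitz of order $(\alpha,\beta)$, and that (1.2) holds. Let $\lambda=m^{-\theta}$ with $\theta>0$, put $\Theta=2\theta\bar s/(1+\bar s)$, and let $0<\delta<1$.*

*(a) If $\Theta\le\Theta^*$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\Big(\log\frac{4m}\delta\Big)^q m^{-\Theta}.$$

*(b) If $\Theta\le\Theta^\pi$, then with confidence $1-\delta$,*
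$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le \frac C\delta\Big(\log\frac{4m}\delta\Big)^q m^{-\Theta}.$$

*Here $q$ depends only on $\alpha,\beta,\eta,\tau,s,\theta$, and $C$ depends in addition on $C_\eta,C_\tau,\kappa,M,\|g\|_\rho$.*

Call $X$ *$\eta$-regular* if it carries a probability measure $\mu$ with $\mu(B(x,r))\asymp r^\eta$, uniformly for $x\in X$ and $0<r\le1$. Cubes in $\mathbb R^n$ are $n$-regular, and Cantor spaces give examples for every $\eta>0$.

**Theorem 2.** *Let $0<\alpha,\beta\le1$, $s>0$ and $0<\eta\le\tau\le\infty$, and let $X$ be $\eta$-regular. For any positive sequence $\omega_m\to0$ there are a kernel and a distribution that satisfy the hypotheses of Theorem 1 and have the following property. For infinitely many $m$, with probability at least $1/2$,*
$$\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge\omega_m\,m^{-\Theta^*}.$$
*The same statement holds for $\pi(f_{\mathbf z,\lambda})$ with $\Theta^\pi$ in place of $\Theta^*$.*

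Thus no choice of $\lambda$, even one that uses $\mathbf z$ and $\rho$, yields a larger exponent. Theorem 1 is proved in Section 7 and Theorem 2 in Section 8. We do not optimize the logarithmic factors, or the dependence on $\delta$ in part (b).

**Corollary 1.** *Let $X$ have covering exponent $\eta$, let $\alpha=\beta=1$, and let (1.2) hold with $s\ge1$. Take $\lambda=m^{-\frac{\eta+2}{2\eta+2}}$. Then, for an arbitrary marginal $\rho_X$, with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\Big(\log\frac{4m}\delta\Big)^q m^{-\frac{\eta+2}{2\eta+2}}.$$

This exponent exceeds $1/2$ in every dimension, compared with $\frac1{3(1+\eta)}$ in [14, Corollary 1].

**Remark 1.** The exponent in [14, Theorem 1] is at most $2\theta s/(s+2)$ and is positive only if $\theta<1/2$. Since $\Theta^*\ge\bar s/(1+\bar s)$, part (a) applies to every such $\theta$ and gives an exponent at least as large.

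**Remark 2.** If $s\ge2\gamma/(\eta+2\gamma)$, then $\Theta^*=\Theta_0$ and condition $L_\tau$ plays no role. For $s\le1$, no estimator can improve on $\Theta_0$ (Proposition 6). Regularity beyond $s=1$ does not improve the worst-case exponent of (1.1).

For small $s$, the two variables of the kernel act differently. Take $\eta=\tau=1$ and $s=1/6$. If $(\alpha,\beta)=(1,\frac14)$, projection raises the exponent from $1/4$ to $1/3$. If $(\alpha,\beta)=(\frac14,1)$, the exponent is $1/4$ with or without projection.

## 2. Decomposing the Error

Since $\|L_K\|\le\kappa$, condition (1.2) with $s>1$ implies the same condition with $s=1$. In Sections 2–7 we therefore assume $s\le1$. Set
$$\Lambda=\log\frac{4m}\delta,\qquad\Delta=\Big(\frac\Lambda m\Big)^{1/\tau},\qquad u=\lambda^{1/(1+s)},\qquad R=u^{s-1}.$$
Then
$$\lambda R=R^2u^2=u^{2s}=m^{-\Theta}.\tag{2.1}$$

Until Section 7 we assume $m\ge48\Lambda$. A statement holds *with high probability* if it fails with probability at most $e^{-\Lambda}=\delta/(4m)$. The constants $C$ and $q$ may change from line to line.

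Write $\langle f,f'\rangle_m=\frac1m\sum_if(x_i)f'(x_i)$, with norm $\|\cdot\|_m$, and use the same notation for vectors in $\mathbb R^m$. For an index set $J$, let $\|f\|_J^2=|J|^{-1}\sum_{i\in J}f(x_i)^2$. The noise vector is $\xi=(y_i-f_\rho(x_i))_{i=1}^m$.

We shall construct a deterministic approximation $f_\lambda$ of $f_\rho$, and an approximation $f^*\in\mathcal F_{\mathbf z}$ of $f_\lambda$.

**Definition 4.** The *regularization error* and the *hypothesis error* are
$$\mathcal D=\|f_\lambda-f_\rho\|_\rho^2+\|f_\lambda-f_\rho\|_m^2,\qquad\mathcal P=\|f^*-f_\lambda\|_\infty^2+\lambda\Omega_{\mathbf z}(f^*).$$
The *sample error* $\mathcal S$ is the least nonnegative number such that
$$2\langle\xi,f\rangle_m\le\sqrt{\mathcal S}\,\|f\|_m+\tfrac\lambda2\Omega_{\mathbf z}(f)\qquad\text{for all }f\in\mathcal F_{\mathbf z}.$$

**Lemma 1.** *We have*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_m^2+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le6(\mathcal D+\mathcal P+\mathcal S).$$

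*Proof.* Let $A$ be the left side, and let $A^*$ be the same expression for $f^*$. Minimality gives
$$A\le A^*+2\langle\xi,f_{\mathbf z,\lambda}-f^*\rangle_m.$$
By the triangle inequality and $\sqrt{\mathcal S}\,a\le(\mathcal S+a^2)/2$, the last term is at most $\mathcal S+(A+A^*)/2$. Hence $A\le3A^*+2\mathcal S$. Finally, $A^*\le2(\mathcal D+\mathcal P)$. ∎

The following averaging operator will be applied once in each variable of $K$. Split the indices into $I=\{1,\dots,\lfloor m/2\rfloor\}$ and its complement $J$. Both have at least $m/3$ elements. This splitting is used only in the analysis.

**Lemma 2.** *There is a deterministic Borel partition of $X$ into cells $Q$ with $\operatorname{diam}Q\le C\Delta$ and $\rho_X(Q)\ge48\Lambda/m$. With high probability, the empirical frequency of every cell, in each of $I$ and $J$, lies between $\rho_X(Q)/2$ and $2\rho_X(Q)$.*

*Let $Tf(x)$ be the average of $f(x_i)$ over those $i\in I$ for which $x_i$ is in the cell of $x$. On the above event, every function $f$ satisfies*
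$$\|Tf\|_J^2\le2\|Tf\|_\rho^2\le12\|f\|_m^2.\tag{2.2}$$

*Proof.* For $\tau<\infty$, define $r$ by $C_\tau r^\tau=48\Lambda/m$. If $r\le1$, take the Voronoi cells of a maximal $2r$-separated set, breaking ties by index. Each cell contains a ball of radius $r$ and has diameter at most $4r$. If $r>1$ or $\tau=\infty$, take the single cell $X$.

There are at most $m$ cells, and each expected count is at least $16\Lambda$. By Chernoff's bounds, the failure probability is at most $4me^{-2\Lambda}\le e^{-\Lambda}$.

The first inequality in (2.2) holds because $Tf$ is constant on cells. Jensen's inequality gives $\|Tf\|_\rho^2\le2\|f\|_I^2\le6\|f\|_m^2$, which is the second. ∎

The operator $T$ depends only on the points indexed by $I$. When we use it, we condition on these points and assume that they meet every cell. The exceptional event of Lemma 2 is counted once, in Section 7.

Finally, put $\varepsilon_0=m^{-1-2/\tau}$, so that $\varepsilon_0\le\Delta/m$. Fix a net $X_*\subset X$ of radius $\varepsilon_0^{1/\min\{\alpha,\beta\}}$ with $\log|X_*|\le C\Lambda$. Moving either argument of $K$ to a nearest point of $X_*$ changes its value by at most $\kappa\varepsilon_0$.

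## 3. Bounding the Regularization Error

We use the spectral cutoff of [8], adapted to nonsymmetric kernels. Let $\sigma_k^2$ be the positive eigenvalues of $L_KL_K^T$, with orthonormal eigenfunctions $\phi_k$. The functions $L_K^T\phi_k/\sigma_k$ are also orthonormal. Define
$$h=\sum_{\sigma_k>u}\langle g,\phi_k\rangle_\rho\,\sigma_k^{s-2}L_K^T\phi_k,\qquad f_\lambda=L_Kh.$$
Then $f_\rho-f_\lambda=\sum_{\sigma_k\le u}\langle g,\phi_k\rangle_\rho\sigma_k^s\phi_k$, and so
$$\|h\|_\rho\le\|g\|_\rho R,\qquad\|f_\lambda-f_\rho\|_\rho\le\|g\|_\rho u^s.\tag{3.1}$$

**Proposition 1.** *With confidence $1-\delta/2$, we have $\mathcal D\le Cu^{2s}/\delta$. Also, with high probability,*
$$\mathcal D\le C\Big(u^{2s}+\frac\Lambda m+R^2\Delta^{2\beta}\frac\Lambda m\Big).$$

*Proof.* The first bound follows from (3.1) and Markov's inequality.

For the second, put $F=f_\lambda-f_\rho$. The oscillation of $f_\lambda$ on a cell $Q$ is at most $CR\Delta^\beta$. The mean of $|f_\lambda|$ over $Q$ is at most $M+\|F\|_\rho\,\rho_X(Q)^{-1/2}$. Therefore
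$$\|F\|_\infty\le2M+\|F\|_\rho\sqrt{m/\Lambda}+CR\Delta^\beta.$$
Bernstein's inequality for $F^2$ gives $\|F\|_m^2\le2\|F\|_\rho^2+C\|F\|_\infty^2\Lambda/m$ with high probability. Substituting the bound for $\|F\|_\infty$ and using (3.1) completes the proof. ∎

## 4. Bounding the Hypothesis Error

Moving the centers of $f_\lambda$ to nearby sample points, as in [13, 14], leaves an error of order $R\Delta^\alpha$. We use the other half of the sample to correct this error, gaining a factor $\sqrt{\Lambda/m}$. This form of variance reduction is related to the stratified sampling of Makovoz [4].

**Proposition 2.** *With high probability there is $f^*\in\mathcal F_{\mathbf z}$ such that*
$$\Omega_{\mathbf z}(f^*)\le CR,\qquad\|f^*-f_\lambda\|_\infty\le CR\Delta^\alpha\sqrt{\Lambda/m}.$$
*In particular, $\mathcal P\le C(u^{2s}+R^2\Delta^{2\alpha}\Lambda/m)$.*

*Proof.* Let $\bar K_t$ be the average of $K_{x_i}$ over those $i\in I$ for which $x_i$ is in the cell of $t$. Then $G_t=K_t-\bar K_t$ satisfies $\|G_t\|_\infty\le C\Delta^\alpha$.

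Put $\bar h=h\,\mathbf 1\{|h|\le R\sqrt{m/\Lambda}\}$. By (3.1),
$$\int|h-\bar h|\,d\rho_X\le CR\sqrt{\Lambda/m}.\tag{4.1}$$
Define
$$f^*=\int_X\bar K_t\,h(t)\,d\rho_X(t)+\frac1{|J|}\sum_{i\in J}\bar h(x_i)G_{x_i}.$$
This function belongs to $\mathcal F_{\mathbf z}$, and
$$\Omega_{\mathbf z}(f^*)\le\int|h|\,d\rho_X+\frac2{|J|}\sum_{i\in J}|\bar h(x_i)|,\qquad f^*-f_\lambda=\frac1{|J|}\sum_{i\in J}\bar h(x_i)G_{x_i}-\int h(t)G_t\,d\rho_X(t).$$

If $|v|\le1$, then $\bar hv$ has second moment at most $CR^2$ and is bounded by $R\sqrt{m/\Lambda}$. Apply Bernstein's inequality to $v=\operatorname{sign}\bar h$ and to the functions $v(t)=G_t(x)/(C\Delta^\alpha)$ with $x\in X_*$. Since $\log|X_*|\le C\Lambda$, with high probability all of them satisfy
$$\Big|\frac1{|J|}\sum_{i\in J}(\bar hv)(x_i)-\int\bar hv\,d\rho_X\Big|\le CR\sqrt{\Lambda/m}.$$

The first choice of $v$ gives $\Omega_{\mathbf z}(f^*)\le CR$. The others, together with (4.1), give the required bound for $|f^*-f_\lambda|$ on $X_*$. Passing from $X_*$ to $X$ adds at most $CR\varepsilon_0\le CR\Delta^\alpha/m$. ∎

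## 5. Bounding the Sample Error

For the sample error, regularity in either variable is enough.

**Lemma 3.** *For each $\varepsilon>0$ there is a space $V$ of bounded measurable functions, of dimension at most $C(1+\varepsilon^{-\eta/\gamma})$, such that every $K_t$ is within uniform distance $\varepsilon$ of some $v_t\in V$.*

*Proof.* Cover $X$ by at most $C_\eta r^{-\eta}$ balls of radius $r=\min\{1,(\varepsilon/\kappa)^{1/\gamma}\}$. If $\gamma=\alpha$, let $V$ be spanned by the functions $K_c$, where $c$ runs over the centers. If $\gamma=\beta$, turn the cover into a partition and let $V$ consist of the functions constant on its parts. ∎

From now on, fix $V$ as in Lemma 3 with $\varepsilon=\frac\lambda{8M}\sqrt{m/\Lambda}$. Its dimension $N$ satisfies
$$N\le C\Big(1+\Big(\frac\Lambda{m\lambda^2}\Big)^{\eta/(2\gamma)}\Big).\tag{5.1}$$
The next proof uses the projection argument of Dalalyan, Hebiri and Lederer [2].

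**Proposition 3.** *With high probability, $\mathcal S\le16M^2N\Lambda/m$.*

*Proof.* Condition on $x_1,\dots,x_m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the restrictions of the functions in $V$ to the sample. For each fixed vector $v$, Hoeffding's inequality gives
$$|\langle\xi,v\rangle_m|\le2M\|v\|_m\sqrt{\Lambda/m}$$
except with probability $2e^{-2\Lambda}$.

Apply this to an orthonormal basis of the range of $\Pi$, and to the vectors $(1-\Pi)K_{x_i}$, whose norms are at most $\varepsilon$. There are at most $2m$ vectors in all. So with high probability every $f\in\mathcal F_{\mathbf z}$ satisfies
$$\langle\xi,f\rangle_m=\langle\Pi\xi,f\rangle_m+\langle\xi,(1-\Pi)f\rangle_m\le2M\sqrt{N\Lambda/m}\,\|f\|_m+\tfrac\lambda4\Omega_{\mathbf z}(f).\qquad∎$$

## 6. Comparing Empirical and True Norms

Lemma 1 controls the error only at the sample points. To pass to $\|\cdot\|_\rho$ we use Maurey's random averaging, in the way it is used for margin bounds in [5]. For $W=\{0\}$, the next lemma is a bound of the optimistic-rate type studied in [9].

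**Lemma 4.** *Fix a measurable function $F_0$, a space $W$ of measurable functions of finite dimension $D\ge0$, and numbers $b,B>0$. Let $\mathcal G$ be a finite set of measurable functions bounded by $b$, with $\log|\mathcal G|\le C\Lambda$. Let $\rho_n$ be the empirical measure of $n$ independent points drawn from $\rho_X$, where $m/3\le n\le m$. With high probability, every $f\in F_0+W+\operatorname{conv}\mathcal G$ satisfies*
$$\int\min\{f^2,B^2\}\,d\rho_X\le C\Big(\int f^2d\rho_n+\frac{B^2(D+1)\Lambda+b^2\Lambda^3}m\Big).$$

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis [1]. If a class of sets has at most $S$ traces on any $2n$ points, then with confidence $1-\delta'$ every set $A$ in the class satisfies
$$\rho_X(A)\le2\rho_n(A)+\frac4n\log\frac{4S}{\delta'}.\tag{6.1}$$

Consider the levels $a=2^{-j}B$ for $0\le j\le\lceil\log_2n\rceil$. There are at most $C\Lambda$ of them. For each level put $k=\lceil2b^2a^{-2}\log(2n)\rceil$, and consider the sets
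$$A=\{|F_0+v+p'|>2a\},$$
where $v\in W$ and $p'$ is an average of $k$ elements of $\mathcal G$, with repetition allowed.

For a fixed function $F$, the sets $\{F+v>0\}$ with $v\in W$ have VC dimension at most $D$ [12]. Sauer's lemma therefore gives $S\le|\mathcal G|^k(2n+1)^{2D}$. By (6.1), with high probability, for all levels and all these sets,
$$\rho_X(A)\le2\rho_n(A)+\frac Cn\Big((D+1)\Lambda+\frac{b^2\Lambda^2}{a^2}\Big).\tag{6.2}$$

Now let $f=F_0+v+p$ with $p\in\operatorname{conv}\mathcal G$. Let $p'$ be the average of $k$ independent random elements of $\mathcal G$ with mean $p$. By Hoeffding's inequality, at each $x$ the event $|p'(x)-p(x)|>a$ has probability at most $1/n$. Hence
$$\rho_X(|f|>3a)\le\mathbb E\rho_X(A)+\tfrac1n,\qquad\mathbb E\rho_n(A)\le\rho_n(|f|>a)+\tfrac1n.$$
Averaging (6.2) over $p'$ yields
$$\rho_X(|f|>3a)\le2\rho_n(|f|>a)+\frac Cn\Big((D+1)\Lambda+\frac{b^2\Lambda^2}{a^2}\Big).$$
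Multiply by $a^2$ and sum over the levels. The result follows from the pointwise inequalities
$$\min\{f^2,B^2\}\le36\sum_aa^2\mathbf 1\{|f|>3a\}+\frac{9B^2}{n^2},\qquad\sum_aa^2\mathbf 1\{|f|>a\}\le\frac43f^2.\qquad∎$$

Applied directly to the functions $K_t$, Lemma 4 would lose the factor $\Delta^{2\beta}$ in the next result. We apply it instead to their oscillations within cells.

**Proposition 4.** *Outside the exceptional event of Lemma 2, with high probability every $f\in\mathcal F_{\mathbf z}$ satisfies*
$$\|f\|_\rho^2\le C\|f\|_m^2+C\,\Omega_{\mathbf z}(f)^2\,\Delta^{2\beta}\frac{\Lambda^3}m.$$

*Proof.* By homogeneity we may take $\Omega_{\mathbf z}(f)=1$. Moving the centers of $f$ to $X_*$ gives a function $f'$ with $\|f-f'\|_\infty\le\kappa\varepsilon_0$. The function $p=f'-Tf'$ lies in the convex hull of
$$\mathcal G=\{0\}\cup\{\pm(K_t-TK_t):t\in X_*\}.$$
The members of $\mathcal G$ are bounded by $b=C\Delta^\beta$ and do not depend on the points indexed by $J$. Lemma 4 for those points, with $F_0=0$, $W=\{0\}$ and $B=b$, gives
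$$\|p\|_\rho^2\le C\|p\|_J^2+C\Delta^{2\beta}\Lambda^3/m.$$
By (2.2), both $\|Tf'\|_\rho$ and $\|p\|_J\le\|f'\|_J+\|Tf'\|_J$ are at most $C\|f'\|_m$. This proves the bound for $f'=Tf'+p$. It carries over to $f$ because $\varepsilon_0\le\Delta^\beta/m$. ∎

## 7. Deriving the Upper Bounds

*Proof of Theorem 1.* Comparison with $f=0$ in (1.1) gives $\|f_{\mathbf z,\lambda}\|_\infty\le\kappa M^2m^\theta$. If $m<48\Lambda$, both claims follow on taking $q\ge2\theta+\Theta$. So assume $m\ge48\Lambda$. Each part of the proof uses at most five high probability events, whose total failure probability is at most $5\delta/(4m)\le\delta/2$.

Since $2\theta=\Theta+\Theta/s$, we have
$$\Theta\le\Theta_0\iff(2\theta-1)\frac\eta{2\gamma}\le1-\Theta,\tag{7.1}$$
and equality holds on one side exactly when it holds on the other. As $\Theta<1$, (5.1) and Proposition 3 give
$$(N+1)\Lambda/m+\mathcal S\le C\Lambda^qm^{-\Theta}.\tag{7.2}$$
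The condition $\Theta\le\Theta_\alpha$ says that $m^{-1-2\alpha/\tau}\le u^2$. Proposition 2 and (2.1) then give $\mathcal P\le C\Lambda^qm^{-\Theta}$.

(a) Here we also have $m^{-1-2\beta/\tau}\le u^2$, so Proposition 1 gives $\mathcal D\le C\Lambda^qm^{-\Theta}$. By Lemma 1, the function $f=f_{\mathbf z,\lambda}-f^*$ satisfies
$$\|f\|_m^2\le C\Lambda^qm^{-\Theta},\qquad\Omega_{\mathbf z}(f)\le C\Lambda^qR.$$
Proposition 4 and (2.1) yield $\|f\|_\rho^2\le C\Lambda^qm^{-\Theta}$. Since $\|f^*-f_\rho\|_\rho^2\le2(\mathcal D+\mathcal P)$, part (a) follows.

(b) We use the first bound of Proposition 1. Lemma 1 gives
$$\|f_{\mathbf z,\lambda}-f_\rho\|_m^2+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le E:=C\delta^{-1}\Lambda^qm^{-\Theta}.$$
The number $E$ is deterministic. We may assume $E\le1$, since the squared error of the projected output never exceeds $4M^2$.

Move the centers of $f_{\mathbf z,\lambda}$ to $X_*$ to obtain $f'$. Because $\lambda\ge u^2\ge\varepsilon_0$, we have $\|f'-f_{\mathbf z,\lambda}\|_\infty\le\kappa E$. Moreover, $f'-f_\rho\in-f_\rho+V+\operatorname{conv}\mathcal G$, where
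$$\mathcal G=\{0\}\cup\{\pm(E/\lambda)(K_t-v_t):t\in X_*\}.$$
The members of $\mathcal G$ are bounded by $b=\frac E{8M}\sqrt{m/\Lambda}$. Lemma 4 with $B=2M$ and $n=m$ gives
$$\int\min\{(f'-f_\rho)^2,4M^2\}\,d\rho_X\le C\Big(E+\frac{(N+1)\Lambda}m+E^2\Lambda^2\Big).$$
Finally,
$$|\pi(f_{\mathbf z,\lambda})-f_\rho|\le\min\{|f'-f_\rho|,2M\}+\kappa E.$$
Part (b) now follows from (7.2) and $E^2\le E$. ∎

Corollary 1 is part (a) with $\tau=\infty$ and $\theta=\Theta=\Theta_0$.

**Remark 3.** The number $\gamma$ enters the proof only through Lemma 3. Suppose $X\subset\mathbb R^n$ and $K$ is the restriction of a $C^\gamma$ function on $\mathbb R^{2n}$ with $\gamma>1$. Piecewise Taylor polynomials in $x$ prove Lemma 3 with this $\gamma$ and $\eta=n$. So Theorem 1 holds with $\alpha=\beta=1$ and this larger $\gamma$ in $\Theta_0$. We make no claim of sharpness for this extension.

## 8. Deriving the Lower Bounds

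Now let $s>0$ be arbitrary, let $X$ be $\eta$-regular with measure $\mu$, and let $\eta\le\tau$. We first construct an example for one sample size inside a given ball, and then combine infinitely many such examples. An earlier example in which the Lasso is slow for every $\lambda$, in finite dimensions, is [2, Example 2].

A *bump* of radius $r$ at $x_0$ is the function $\zeta(x)=\min\{1,(2-d(x,x_0)/r)_+\}$. It equals $1$ on its *plateau* $B(x_0,r)$ and vanishes outside its *support* $B(x_0,2r)$. A combination of disjointly supported bumps of radius $r$, with coefficients in $[-1,1]$, has Hölder constant at most $2r^{-a}$ for each exponent $a\in(0,1]$.

A *local problem* on a ball $U$ consists of a kernel vanishing outside $U\times U$, a marginal $w\,d\mu$ on $U$ with $0<w\le1$, and conditional distributions of $y$ for $x\in U$. Complete it in any way by a distribution off $U$ and an added kernel that vanishes whenever one argument is in $U$. The objective (1.1) then splits into two sums with separate coefficients. So the restriction of $f_{\mathbf z,\lambda}$ to $U$ minimizes the part of the objective that belongs to the local problem.

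We shall repeatedly use one observation. Suppose $K(x,t)=\sum_kA_k(x)\zeta_k(t)$, where the bumps $\zeta_k$ have disjoint supports and each plateau contains a sample point. Then (1.1) is equivalent to minimizing over $f=\sum_kc_kA_k$ with penalty $\lambda\sum_k|c_k|$. Indeed, each $K_{x_i}$ is a multiple of one $A_k$ by a factor in $[0,1]$, and the factor $1$ occurs for every $k$.

**Proposition 5.** *Let $U$ be a ball. Let $\Theta'=\Theta_0$, or let $s<1$ and $\Theta'\in\{\Theta_\alpha,\Theta_\beta\}$. There are constants $C_U\ge1$, $c_U>0$ and $0<r_0\le1$ such that, for every large $m$, some local problem on $U$ has the following properties.*

*(i) Its kernel is Lipschitz of order $(\alpha,\beta)$ and (1.2) holds, with $\kappa,|y|,\|g\|_\rho\le C_U$.*

*(ii) The density $w$ equals $1$, except possibly on one ball of radius $2r_0m^{-1/\tau}$, called the hole, where it equals $m^{\eta/\tau-1}$.*

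*(iii) With probability at least $1/2$, for all $\lambda>0$,*
$$\int_U\min\{(f_{\mathbf z,\lambda}-f_\rho)^2,1\}\,d\rho_X\ge c_Um^{-\Theta'}.\tag{8.1}$$
*In the case of $\Theta_\beta$, the truncation at $1$ is omitted from (8.1).*

*Proof.* Constants in this proof may depend on $U$, but not on $m$. Since $X$ has no isolated points, $U$ contains three disjoint balls. Let two of them be the supports of fixed bumps $\varphi$ and $\psi$, and call the third $U'$. The plateaus of $\varphi$ and $\psi$ contain sample points with probability tending to $1$, and we work on that event.

In Cases 1 and 2, let $\zeta_0$ be the bump of radius $r_0m^{-1/\tau}$ at the center of $U'$, and let its support be the hole. Then $\|\zeta_0\|_\rho^2\asymp1/m$. For small $r_0$, the hole lies in $U'$ and has mass at most $1/(4m)$. So the sample misses it with probability at least $3/4$, and we work on that event as well.

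*Case 1: the exponent $\Theta_\alpha$.* Put $\sigma=m^{-1/2-\alpha/\tau}$ and
$$K(x,t)=m^{-\alpha/\tau}\varphi(x)\zeta_0(t),\qquad y=\sigma^s\varphi(x).$$
The function $\varphi$ is an eigenfunction of $|L_K|$ with eigenvalue of order $\sigma$, so (i) holds. Every $K_{x_i}$ vanishes. Hence $f_{\mathbf z,\lambda}=0$ on $U$, and the integral in (8.1) is of order $\sigma^{2s}=m^{-\Theta_\alpha}$.

*Case 2: the exponent $\Theta_\beta$.* Put $\sigma=m^{-1/2-\beta/\tau}$ and $\chi=m^{-\beta/\tau}\zeta_0$, so that $\|\chi\|_\rho\asymp\sigma$. Take
$$K(x,t)=(\sigma\varphi+\chi)(x)\,\varphi(t)+\chi(x)\,\psi(t),\qquad y=\sigma^s\varphi(x).$$
With $h=\varphi/\|\varphi\|_\rho^2-\psi/\|\psi\|_\rho^2$ we have $L_Kh=\sigma\varphi$. Thus $\varphi=\sum_kb_k\phi_k$, and Bessel's inequality gives $\sum_kb_k^2\sigma_k^{-2}\le C\sigma^{-2}$. By Hölder's inequality,
$$\sum_kb_k^2\sigma_k^{-2s}\le\Big(\sum_kb_k^2\Big)^{1-s}\Big(\sum_kb_k^2\sigma_k^{-2}\Big)^s\le C\sigma^{-2s}.$$
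This proves (i).

The function $\chi$ vanishes on the sample, so its coefficient in any minimizer is zero. Hence $f_{\mathbf z,\lambda}=c_1(\sigma\varphi+\chi)$ on $U$ for some $c_1$. The squared error on $U$ is
$$(c_1\sigma-\sigma^s)^2\|\varphi\|_\rho^2+c_1^2\|\chi\|_\rho^2\ge c\big[(c_1\sigma-\sigma^s)^2+(c_1\sigma)^2\big]\ge\frac c2\sigma^{2s}=\frac c2m^{-\Theta_\beta}.$$

*Case 3: the exponent $\Theta_0$.* Take $w=1$ and $K=K'+K''$. The kernel $K'$ lives on $U'$ and handles small $\lambda$. The kernel $K''$ lives on the supports of $\varphi$ and $\psi$ and handles large $\lambda$. The objective splits between the two. Set $y=0$ on the rest of $U$.

*Small $\lambda$.* Let $N\asymp m^{1-\Theta_0}$ be a power of $2$. Let $H$ be an $N\times N$ Hadamard matrix, so that $H_{jk}=\pm1$ and $HH^T=N\,\mathrm{Id}$. By regularity, $U'$ contains disjointly supported bumps $\zeta_1,\dots,\zeta_N$ with a common radius of order $N^{-1/\eta}$. Put $\vartheta=N^{-\gamma/\eta}$ and
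$$K'(x,t)=\sum_kA_k(x)\zeta_k(t),\qquad A_k=\vartheta\sum_jH_{jk}\zeta_j.\tag{8.2}$$
This kernel is Hölder of order $\gamma$ in both variables, with a bounded constant. On $U'$ let $y=\pm1$ with equal probabilities, so that $f_\rho=0$ there.

Since $m/N\asymp m^{\Theta_0}$, Chernoff's bounds show that, with probability tending to $1$, every plateau and every support contains a number of sample points of order $m/N$. Condition on such inputs. The numbers $S_j=\langle y,\zeta_j\rangle_m$ are independent Rademacher sums with variances of order $1/(mN)$. Since $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2$, the Paley–Zygmund inequality gives $S_j^2\ge\frac12\mathbb ES_j^2$ with probability at least $1/12$. So there is $c_0>0$ such that, with probability tending to $1$,
$$S_j^2\ge\frac{c_0}{mN}\qquad\text{for at least }N/16\text{ indices }j.\tag{8.3}$$

Put $\lambda_0=\vartheta\sqrt{c_0/(32m)}$ and let $\lambda\le\lambda_0$. Write $f_{\mathbf z,\lambda}=\sum_jb_j\zeta_j$ on $U'$. The optimality conditions give $|\langle y-f_{\mathbf z,\lambda},A_k\rangle_m|\le\lambda/2$ for all $k$. Squaring, summing over $k$, and using the orthogonality of $H$, we get
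$$\sum_j\big(S_j-b_j\|\zeta_j\|_m^2\big)^2\le\frac{\lambda^2}{4\vartheta^2}\le\frac{c_0}{128m}.$$
At most $N/32$ terms of this sum exceed $c_0/(4mN)$. By (8.3) and $\|\zeta_j\|_m^2\le C/N$, at least $N/32$ indices therefore satisfy $|b_j|\ge c\sqrt{N/m}$. Integrating over their plateaus proves (8.1) for all $\lambda\le\lambda_0$.

For the remaining values of $\lambda$, note that $\lambda_0\asymp m^{-1/2-(1-\Theta_0)\gamma/\eta}$. The equality case of (7.1) gives
$$\lambda_0^{2\bar s/(1+\bar s)}\asymp m^{-\Theta_0}.\tag{8.4}$$

*Large $\lambda$, when $s\le1$.* Define $\sigma$ by $2\sigma^{1+s}=\lambda_0$. Take $K''(x,t)=\sigma\varphi(x)\varphi(t)$, and $y=\sigma^s\varphi(x)$ on the two supports. Property (i) holds as in Case 1. The coefficient $c_1$ of $\sigma\varphi$ minimizes
$$\|\varphi\|_m^2(c_1\sigma-\sigma^s)^2+\lambda|c_1|.$$
Since $0<\|\varphi\|_m\le1$, it is zero whenever $\lambda\ge\lambda_0$. The integral in (8.1) is then at least $c\sigma^{2s}$, which suffices by (8.4).

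*Large $\lambda$, when $s>1$.* Put $\sigma=\sqrt{\lambda_0}$ and $\nu=2\|\varphi\|_\rho^2/\|\psi\|_\rho^2$. Take $y=\varphi(x)$ on the two supports, and
$$\begin{aligned}K''(x,t)&=(\varphi+\sigma\psi)(x)\,\varphi(t)+(\tfrac12\varphi-\nu\sigma\psi)(x)\,\psi(t)\\&=\varphi(x)\,(\varphi+\tfrac12\psi)(t)+\sigma\psi(x)\,(\varphi-\nu\psi)(t).\end{aligned}$$
The two functions of $t$ in the second line are orthogonal. So $\varphi$ is an eigenfunction of $|L_K|$ with a positive eigenvalue independent of $m$, and (i) holds.

Let $c_1$ and $c_2$ be the coefficients of $\varphi+\sigma\psi$ and $\frac12\varphi-\nu\sigma\psi$ in a minimizer. Put $v_1=c_1+c_2/2$ and $v_2=c_1-\nu c_2$. On the two supports, $f_{\mathbf z,\lambda}=v_1\varphi+\sigma v_2\psi$, and the objective is
$$\|\varphi\|_m^2(v_1-1)^2+\sigma^2\|\psi\|_m^2v_2^2+\lambda(|c_1|+|c_2|).$$

The point $(v_1,v_2)=(1,0)$ corresponds to a fixed pair $(c_1,c_2)$ with both entries positive. So if $c_1\le0$ or $c_2\le0$, then $|v_1-1|+|v_2|\ge c$. If both are positive, the two partial derivatives vanish:
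$$2\|\varphi\|_m^2(v_1-1)+2\sigma^2\|\psi\|_m^2v_2+\lambda=0,\qquad\|\varphi\|_m^2(v_1-1)-2\nu\sigma^2\|\psi\|_m^2v_2+\lambda=0.$$
Eliminating $v_1$ gives $\lambda=(2+4\nu)\sigma^2\|\psi\|_m^2v_2$. Hence $v_2\ge1/(2+4\nu)$ whenever $\lambda\ge\lambda_0$.

In both situations the integral in (8.1) is at least $c\sigma^2=c\lambda_0$, which suffices by (8.4). ∎

*Proof of Theorem 2.* Choose the case of Proposition 5 that attains the minimum defining $\Theta^*$, or the one defining $\Theta^\pi$. Since $\Theta_0<1$, Cases 1 and 2 are needed only if $s<1$. Case 2 is not needed for $\Theta^\pi$.

Take disjoint balls $U_1,U_2,\dots$ and a point $x_*$ outside all of them. Put
$$a_k=2^{-k}/C_{U_k},\qquad b_k=a_k^{1+s}.$$
On $U_k$ place the local problem for a sample size $m_k$, with its kernel multiplied by $a_k$ and its labels by $b_k$. Choose the $m_k$ increasing and so large that $\omega_{m_k}\le b_k^2c_{U_k}$. If there are holes and $\tau<\infty$, require also that their radii $2r_k$ satisfy $r_{k+1}\le r_k/2$.

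Let $K$ be the sum of the scaled kernels. Outside the balls set $w=1$ and $y=0$. Let $\rho_X$ be $w\,d\mu$ together with the missing mass placed at $x_*$.

The kernel satisfies Definition 3 with $\kappa=1$. We have $|y|\le1/2$, and we take $M=1$. The operator $L_K$ is an orthogonal direct sum, and the source element on $U_k$ has norm at most $b_ka_k^{-s}C_{U_k}=2^{-k}$. So (1.2) holds.

Next we check $L_\tau$ for $\tau<\infty$. Fix a ball $B(x,t)$ with $t\le1$, and let $A\ge1$. The holes with $r_k\le t/A$ have total $\mu$-measure at most $C(t/A)^\eta$. For a large constant $A$, this is at most $\mu(B(x,t))/2$. On any other hole,
$$w=m_k^{-(\tau-\eta)/\tau}\ge r_k^{\tau-\eta}\ge(t/A)^{\tau-\eta}.$$
Therefore $\rho_X(B(x,t))\ge\frac12(t/A)^{\tau-\eta}\mu(B(x,t))\ge ct^\tau$.

On $U_k$, a minimizer of the scaled problem with parameter $\lambda$ is $b_k$ times a minimizer of the unscaled problem with parameter $\lambda/(a_kb_k)$. Proposition 5 holds for all parameters at once. So for $m=m_k$, with probability at least $1/2$, the squared error is at least
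$$b_k^2c_{U_k}m^{-\Theta'}\ge\omega_mm^{-\Theta'}\qquad\text{for all }\lambda>0.$$
For the projected output, the same bound follows from (8.1), from $b_k\le1/2$, and from the inequality $|\pi(f)-f_\rho|\ge\min\{|f-f_\rho|,1/2\}$. ∎

The last result shows that for $s\le1$ the limit $\Theta_0$ applies to every estimator. Hence (1.1) is minimax optimal up to logarithmic factors whenever $s\le1$ and $\Theta^*=\Theta_0$.

**Proposition 6.** *Let $s\le1$ and $\rho_X=\mu$. For large $m$, let $K$ be the kernel (8.2). For every estimator $\hat f$ there is a distribution with $|y|\le1$ that satisfies (1.2) with $\|g\|_\rho\le C$, and for which $\mathbb E\|\hat f-f_\rho\|_\rho^2\ge cm^{-\Theta_0}$. The constants $C,c>0$ do not depend on $m$ or $\hat f$.*

*Proof.* In the orthonormal system $\{\zeta_j/\|\zeta_j\|_\rho\}$, the operator $L_K$ has matrix $\vartheta DHD$, where $D=\operatorname{diag}(\|\zeta_j\|_\rho)$. So its $N$ nonzero singular values are of order $\vartheta N^{-1/2}$. By the choice of $N$,
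$$(\vartheta N^{-1/2})^{2s}\asymp N/m\asymp m^{-\Theta_0}.$$
Hence, for $0<a\le1$, all the functions
$$f_e=a\sqrt{N/m}\,\sum_je_j\zeta_j,\qquad e\in\{\pm1\}^N,$$
satisfy (1.2) with $\|g\|_\rho\le C$.

Let $y\in\{\pm1\}$ have conditional mean $f_e(x)$. Changing one sign of $e$ changes $f_e$ on one support only, by a squared distance of order $a^2/m$. The Kullback–Leibler divergence between the two laws of the sample is at most $Ca^2$. For a small constant $a$, Assouad's lemma [10, Section 2.7] shows that any estimator of $e$ gets a fixed fraction of the $N$ signs wrong on average. Estimating $e_j$ by the sign of $\langle\hat f,\zeta_j\rangle_\rho$, we conclude that the largest risk of $\hat f$ is at least $cN/m$. ∎
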